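# THE SCORE OF SPCA-BASED CONTINUAL LEARNING: AN ELEMENTARY APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Yang et al. (2023) states that the decision score of SPCA-based continual learning is asymptotically Gaussian on concentrated data. Its proof imports a central limit theorem from convex geometry. We give a short, self-contained proof that conditions on the test point instead of the training set. One Taylor expansion and one variance bound yield the law of the score, with an explicit rate. They also show that the theorem is false as printed, so it cannot be proved without a correction. We prove its conclusions under two conditions that are necessary as well as sufficient, and give a counterexample for each condition.

## 1 INTRODUCTION

**SPCA-based continual learning.** In continual learning, tasks arrive one after another and past samples are discarded. The binary classifier given by Supervised Principal Component Analysis (SPCA) suits this setting, since it depends only on the empirical class means. Yang et al. (2023) treat the labels of these classes as free parameters and tune them against a predicted error rate. The prediction comes from their Theorem 1, which gives a Gaussian limit for the score of a test point.

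**Challenges in the analysis.** The score is the inner product of a trained vector and an independent test vector. Neither is assumed Gaussian, and neither has independent coordinates. The only distributional hypothesis is that Lipschitz functions of a sample concentrate.

**State of the art.** The published proof fixes the training set and invokes the theorem that most projections of a concentrated vector are nearly Gaussian (Klartag, 2007; Fleury et al., 2007). It then computes the mean and the variance separately. The first step rests on a substantial outside result, and it has a gap. The direction of the trained vector is not uniform on the sphere, because it stays correlated with the class means. It can therefore lie in the small set of directions that the projection theorem leaves out.

**Contributions of the paper.** We fix the test point instead, which makes the score a sum of independent scalars.

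- We obtain the mean, the variance and the law of the score under the original assumptions (Theorem 1).
- We deduce the Gaussian limit of Yang et al. (2023), with their mean and variance, whenever these conclusions are true (Theorem 2).
- We show that the original assumptions alone do not imply the Gaussian limit (Section 5.2).

The whole proof of the Gaussian limit is Appendix A. It quotes no limit theorem and no result of Yang et al. (2023). The other arguments in the paper show that the statement is sharp and check its conditions on examples.

**Outlines.** Section 2 reviews the closest results, and Section 3 sets up the model. Section 4 states the theorems, which Section 5 applies to examples and counterexamples. The proofs follow the references.

**Notations.** Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\|A\|_{L^3}=(\mathbb E|A|^3)^{1/3}$. We write $\mathcal D_{\mathbf a}$ for the diagonal matrix built from $\mathbf a$ and $\mathbf e_k$ for a canonical vector. The variable $N\sim\mathcal N(0,1)$ is independent of all others, and $\Phi$ is its distribution function.

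## 2 RELATED WORKS

### 2.1 Large-dimensional analysis of linear classifiers

Tiomoko et al. (2021) analyze multi-task SPCA on Gaussian mixtures and optimize its labels. For concentrated data, Tiomoko et al. (2020) use the same projection theorem as Yang et al. (2023). Aoshima & Yata (2015) prove asymptotic normality for distance-based and quadratic classifiers by applying a martingale central limit theorem along the training samples. We also draw the Gaussian term from the training samples, but we need no martingale theory.

### 2.2 On non-Gaussian scores

The closest results concern empirical risk minimization. Mai & Liao (2025) exhibit non-Gaussian scores for linear factor mixtures. For concentrated data, Yaakoubi et al. (2026) describe the score as a projection of the test point plus independent Gaussian noise. They conclude that the score is Gaussian exactly when that projection is. Their derivation assumes that projections of the estimator are asymptotically Gaussian.

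Zhang et al. (2026) prove a Gaussian approximation with the test point held fixed. They assume a Poincaré inequality, use a Stein kernel, and treat losses with positive curvature.

The form of our limit, the projection criterion and the choice of conditioning thus all appear in these works, for harder estimators. What we add is an elementary proof for SPCA, with neither a Gaussian hypothesis on the estimator nor a Poincaré inequality.

### 2.3 Classical tools

Our first step is the replacement argument of Lindeberg (1922). Our second uses the idea that a Gaussian with a nearly constant random scale is nearly Gaussian, which goes back to Sudakov (1978) and Diaconis & Freedman (1984). The sharpness results use Fourier division as in Wiener (1932) and the two-copies argument for random projections (see Dümbgen & Zerial, 2011). All four arguments are written out in full.

## 3 PRELIMINARIES

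### 3.1 The SPCA score

After $t$ binary tasks, the training set is $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$. Class $j$ of task $\tau$ has $n_{\tau j}$ samples, mean $\boldsymbol\mu_\tau^j$, covariance $\boldsymbol\Sigma_\tau^j$ and a deterministic label $\tilde y_\tau^j$. Sample $\mathbf x_i$ carries the label $y_i$ of its class. The labels may be fixed or vary with $n$, as long as $|y_i|\le L$ for a constant $L$. The score of a vector $\mathbf w$ is

$$g(\mathbf w)=\frac1n\sum_{i=1}^n y_i\,\mathbf x_i^{\mathsf T}\mathbf w .$$

The test vector $\mathbf x$ has mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$, and we put $\mathbf z=\mathbf x-\boldsymbol\mu$. The assumptions are those of Yang et al. (2023).

**Assumption 1 (Concentration).** *The vectors $\mathbf x_1,\dots,\mathbf x_n,\mathbf x$ are independent. There are constants $C,c>0$ such that, if $\mathbf u$ is any one of them and $f$ is 1-Lipschitz, then*

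$$\mathbb P\big(|f(\mathbf u)-\operatorname{med}f(\mathbf u)|\ge a\big)\le Ce^{-(a/c)^2}\qquad\text{for all }a>0 .$$

**Assumption 2 (Growth rates).** *As $n\to\infty$, $d/n\to c_0>0$ and each ratio $n_{\tau j}/n$ converges.*

The trained vector $\frac1n\sum_i y_i\mathbf x_i$ has mean and covariance

$$\mathbf v=\frac1n\sum_i y_i\,\mathbb E\mathbf x_i,\qquad \mathbf K=\frac1{n^2}\sum_i y_i^2\operatorname{Cov}(\mathbf x_i).$$

We define

$$\mathfrak m=\mathbf v^{\mathsf T}\boldsymbol\mu,\qquad \rho^2=\operatorname{tr}(\mathbf K\boldsymbol\Sigma),\qquad \sigma^2=\rho^2+\mathbf v^{\mathsf T}\boldsymbol\Sigma\mathbf v,\qquad \delta=\boldsymbol\mu^{\mathsf T}\mathbf K\boldsymbol\mu .$$

To compare with the original notation, let $\mathbf M$ have the class means as columns and let $\mathbf s$ have entries $\frac1n\operatorname{tr}(\boldsymbol\Sigma_\tau^j\boldsymbol\Sigma)$. Let $\mathbf c$ have entries $n_{\tau j}/n$, as in Appendix B.2 of Yang et al. (2023). Grouping the samples by class gives $\mathbf v=\mathbf M\mathcal D_{\mathbf c}\tilde{\mathbf y}$ and $\rho^2=\tilde{\mathbf y}^{\mathsf T}\mathcal D_{\mathbf s}\mathcal D_{\mathbf c}\tilde{\mathbf y}$. For a test vector in class $j$ of task $\tau$, we therefore have

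$$\mathfrak m=\tilde{\mathbf y}^{\mathsf T}\mathcal D_{\mathbf c}\mathbf M^{\mathsf T}\mathbf M\mathbf e_{\tau j},\qquad \sigma^2=\tilde{\mathbf y}^{\mathsf T}\big(\mathcal D_{\mathbf s}\mathcal D_{\mathbf c}+\mathcal D_{\mathbf c}\mathbf M^{\mathsf T}\boldsymbol\Sigma\mathbf M\mathcal D_{\mathbf c}\big)\tilde{\mathbf y}.$$

These are their formulas. Their Theorem 1 asserts that $g(\mathbf x)-G\to0$ in distribution with $G\sim\mathcal N(\mathfrak m,\sigma^2)$, and their Appendix B.3 identifies $\sigma^2$ with the variance of the score.

### 3.2 Comparing laws

Both laws depend on $n$, so we compare them through a distance. A *test function* is a $\varphi\in C^3(\mathbb R)$ with $|\varphi|,|\varphi'|,|\varphi''|,|\varphi'''|\le1$. Set

$$\Delta(A,B)=\sup_{\varphi}\,|\mathbb E\varphi(A)-\mathbb E\varphi(B)|,$$

and write $A\simeq B$ when $\Delta(A,B)\to0$. The triangle inequality holds. Since test functions are 1-Lipschitz and their translates are test functions,

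$$\Delta(A,B)\le\mathbb E|A-B|,\qquad \Delta(A+W,B+W)\le\Delta(A,B)\quad\text{for }W\text{ independent of }(A,B). \tag{1}$$

The relation $A\simeq B$ means exactly that $A-B\to0$ in distribution for a suitable coupling. Indeed, mollifying shows that $\Delta$ tends to zero if and only if the bounded Lipschitz distance does. The latter tends to zero if and only if the two sequences of laws have realizations whose difference tends to zero in probability (Dudley, 2002, Theorem 11.7.1). We use this fact only to translate the original statement.

## 4 THEORETICAL ANALYSIS

### 4.1 The law of the score

**Theorem 1.** *Under Assumption 1, whether or not $\mathbf x$ belongs to a training class,*

$$\mathbb E\,g(\mathbf x)=\mathfrak m,\qquad \operatorname{Var}g(\mathbf x)=\sigma^2+\delta,$$

*and, for a constant $\kappa$ depending only on $C$ and $c$,*

$$\Delta\Big(g(\mathbf x),\ \mathbf v^{\mathsf T}\mathbf x+\sqrt{\rho^2+\delta}\,N\Big)\le\frac{(\kappa L)^3\big(\|\boldsymbol\mu\|+\kappa\sqrt d\big)^3}{2n^2}+\frac{\sqrt2\,\kappa^2L}{\sqrt n}. \tag{2}$$

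Under Assumption 2, the bound is $\mathcal O(n^{-1/2})$ whenever $\|\boldsymbol\mu\|=\mathcal O(\sqrt d)$. The covariance matrices may be singular and may differ between classes.

The theorem separates two sources of randomness. The training noise is an average over $n$ samples, and it becomes Gaussian. The term $\mathbf v^{\mathsf T}\mathbf x$ is one fixed projection of one sample, and it keeps its own law.

*Idea of the proof.* Given $\mathbf x$, the score is $\mathbf v^{\mathsf T}\mathbf x$ plus $n$ small independent terms. Their sum is nearly Gaussian, with standard deviation $\|\mathbf K^{1/2}\mathbf x\|$. This is an $\mathcal O(n^{-1/2})$-Lipschitz function of $\mathbf x$, so it is nearly constant. Appendices A.1 and A.2 carry out the two steps.

### 4.2 The Gaussian limit

**Theorem 2 (Corrected form of Theorem 1 of Yang et al., 2023).** *Under Assumptions 1–2, the following are equivalent:*

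*(i) $g(\mathbf x)\simeq\mathcal N(\mathfrak m,\sigma^2)$ and $\operatorname{Var}g(\mathbf x)-\sigma^2\to0$;*

*(ii) $\delta\to0$ and $\mathbf v^{\mathsf T}\mathbf z\simeq\mathcal N(0,\mathbf v^{\mathsf T}\boldsymbol\Sigma\mathbf v)$.*

Statement (i) is what Yang et al. (2023) claim, so no valid argument can reach their conclusions in more cases. We will see that $\delta\le\kappa^2L^2\|\boldsymbol\mu\|^2/n$. The first condition in (ii) is thus automatic for bounded means, and more generally for $\|\boldsymbol\mu\|=o(\sqrt n)$. The second condition concerns a single deterministic projection of the test vector.

If $\sigma$ is bounded away from zero, Theorem 2 can also be applied to the labels $\tilde{\mathbf y}/\sigma$. It then gives a standard normal limit for $(g(\mathbf x)-\mathfrak m)/\sigma$, provided that $\delta/\sigma^2\to0$ and the projection condition holds for $\mathbf v/\sigma$.

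The implication (ii)⇒(i) is proved in Appendix A.3 and its converse in Appendix B.1.

### 4.3 On dropping the variance claim

One may ask for the Gaussian limit alone, without requiring $\sigma^2$ to be the asymptotic variance. We answer this when $\sigma$ is bounded. Dividing the labels and the threshold by $1+\sigma$ always achieves that, and leaves the classifier unchanged.

**Proposition 1.** *Under Assumptions 1–2, with arbitrary means and bounded $\sigma$,*

$$g(\mathbf x)\simeq\mathcal N(\mathfrak m,\sigma^2)\quad\Longleftrightarrow\quad g(\boldsymbol\mu)+\mathbf v^{\mathsf T}\mathbf z\simeq\mathcal N(\mathfrak m,\mathbf v^{\mathsf T}\boldsymbol\Sigma\mathbf v).$$

The proof is in Appendix B.2.

## 5 APPLICATIONS

### 5.1 Data with a Gaussian score

Suppose that $\delta\to0$. In each case below the projection condition holds, so the original conclusion follows for any concentrated training data.

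**Gaussian test vectors.** For any covariance, $\mathbf v^{\mathsf T}\mathbf z$ is exactly Gaussian.

**Spherical test vectors.** Let $\mathbf z$ be uniform on the sphere of radius $\sqrt d$. Then $\boldsymbol\Sigma=\mathbf I$, and $\mathbf v^{\mathsf T}\mathbf z$ has the law of $\|\mathbf v\|z_1$. The density of $z_1$ is proportional to $(1-a^2/d)_+^{(d-3)/2}$. This function tends to $e^{-a^2/2}$ and is at most $e^{-a^2/4}$ for $d\ge6$. Hence $z_1$ converges to $N$ in total variation. Scaling does not increase that distance, so the condition holds for every $\mathbf v$.

**Independent coordinates.** If $\mathbf z$ has independent coordinates and $\sum_k|v_k|^3\to0$, the condition follows from inequalities (3) and (4) of Appendix A with $\eta_k=v_kz_k$.

### 5.2 Counterexamples to the uncorrected statement

Both examples have one task, two classes of equal size, identity covariances and labels $\pm1$. Thus $\mathbf K=\mathbf I/n$. The test point belongs to the class labelled $+1$.

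**A non-Gaussian projection.** Let $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $U=\sqrt3\,(2\Phi(\zeta_1)-1)$, so that $U$ is uniform on $[-\sqrt3,\sqrt3]$. Take $n=100d$, and draw the class labelled $\pm1$ as

$$\pm2\mathbf e_1+(U,\zeta_2,\dots,\zeta_d)^{\mathsf T}.$$

This is a 2-Lipschitz image of a standard Gaussian vector. It satisfies Assumption 1, and it belongs to a family that Yang et al. (2023) explicitly allow.

Here $\mathbf v=2\mathbf e_1$, $\mathfrak m=4$, $\rho^2=0.01$, $\sigma^2=4.01$ and $\delta=4/n$. By Theorem 1, the score converges in law to

$$4+2U+N/10 .$$

Since $4+2U>1/2$, the limiting error rate at threshold zero is at most $\Phi(-5)<10^{-6}$. The law $\mathcal N(4,4.01)$ would give an error rate above $\Phi(-2)>0.02$. The claimed limit therefore fails, even with bounded means.

**A missing variance term.** Take $d=n$ and Gaussian classes with means $\sqrt n\,\mathbf e_2\pm\mathbf e_1$. Then $\mathbf v=\mathbf e_1$, $\mathfrak m=1$, $\sigma^2=2$ and $\delta\to1$. Theorem 1 gives the limit $\mathcal N(1,3)$, whereas the claimed limit is $\mathcal N(1,2)$.

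### 5.3 On catastrophic forgetting

The correction leaves intact the argument that Yang et al. (2023) give against forgetting. They observe that a new task can be assigned zero labels. This only multiplies the old score by a positive constant, which the threshold absorbs. The infimum of the true error on an old task, over all labels and thresholds, therefore cannot increase. Their closed-form labels, however, are derived from the Gaussian error formula, and we make no claim that they are optimal when (ii) fails.

## 6 CONCLUDING REMARKS

The Gaussian part of the SPCA score comes from averaging over training samples. Conditioning on the test point exposes this average and removes the need for a projection theorem. It also isolates the one projection that averaging cannot make Gaussian. Concentration enters only through the third-moment bound (3), so the results hold under that weaker hypothesis.

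## APPENDIX

Appendix A proves Theorem 1 and the Gaussian limit. Appendix B proves the two sharpness statements, which Appendix A does not use.

## A DERIVATION OF THE GAUSSIAN LIMIT

Integrating the tail in Assumption 1 bounds $\|f(\mathbf u)-\operatorname{med}f(\mathbf u)\|_{L^3}$ by a constant. Replacing the median by the mean at most doubles this norm. Hence there is a constant $\kappa=\kappa(C,c)$ such that

$$\|f(\mathbf u)-\mathbb Ef(\mathbf u)\|_{L^3}\le\kappa \tag{3}$$

for every training or test vector $\mathbf u$ and every 1-Lipschitz $f$.

### A.1 The score at a fixed point

Let $\eta_1,\dots,\eta_n$ be independent centered variables, and let $\zeta_1,\dots,\zeta_n$ be further independent centered Gaussians with the same variances. Put $W_i=\sum_{k<i}\eta_k+\sum_{k>i}\zeta_k$, and expand a test function to second order at $W_i$. The first two moments of $\eta_i$ and $\zeta_i$ agree, so

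$$|\mathbb E\varphi(W_i+\eta_i)-\mathbb E\varphi(W_i+\zeta_i)|\le\tfrac16\big(\mathbb E|\eta_i|^3+\mathbb E|\zeta_i|^3\big)\le\tfrac12\mathbb E|\eta_i|^3 .$$

The last step uses $\mathbb E|\zeta_i|^3=\sqrt{8/\pi}\,(\mathbb E\eta_i^2)^{3/2}\le2\mathbb E|\eta_i|^3$. These differences telescope, and so

$$\Delta\Big(\sum_i\eta_i,\ \sum_i\zeta_i\Big)\le\frac12\sum_i\mathbb E|\eta_i|^3. \tag{4}$$

Now fix $\mathbf w\in\mathbb R^d$ and write

$$g(\mathbf w)=\mathbf v^{\mathsf T}\mathbf w+\sum_i\eta_i,\qquad \eta_i=\frac{y_i}{n}(\mathbf x_i-\mathbb E\mathbf x_i)^{\mathsf T}\mathbf w .$$

By (3), $\|\eta_i\|_{L^3}\le\kappa L\|\mathbf w\|/n$. The standard deviation of $g(\mathbf w)$ is $r(\mathbf w)=\|\mathbf K^{1/2}\mathbf w\|$. Adding variances and applying (4) give, respectively,

$$r(\mathbf w)\le\frac{\kappa L}{\sqrt n}\|\mathbf w\|,\qquad \Delta\big(g(\mathbf w),\ \mathbf v^{\mathsf T}\mathbf w+r(\mathbf w)N\big)\le\frac{(\kappa L)^3\|\mathbf w\|^3}{2n^2}. \tag{5}$$

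### A.2 Averaging over the test point

By Minkowski's inequality and (3),

$$(\mathbb E\|\mathbf x\|^3)^{1/3}\le\|\boldsymbol\mu\|+\Big(\sum_k\|z_k\|_{L^3}^2\Big)^{1/2}\le\|\boldsymbol\mu\|+\kappa\sqrt d .$$

Since $\mathbf x$ is independent of $\mathbf X$, we may apply (5) conditionally on $\mathbf x$ and average. This bounds $\Delta\big(g(\mathbf x),\mathbf v^{\mathsf T}\mathbf x+r(\mathbf x)N\big)$ by the first term of (2).

The function $r$ is a seminorm, so (5) makes it $\kappa L/\sqrt n$-Lipschitz. Let $b=(\mathbb E\,r(\mathbf x)^2)^{1/2}=\sqrt{\rho^2+\delta}$. Using $0\le\mathbb E\,r(\mathbf x)\le b$ and then (3), we get

$$\mathbb E\big(r(\mathbf x)-b\big)^2=2b\big(b-\mathbb E\,r(\mathbf x)\big)\le2\operatorname{Var}r(\mathbf x)\le\frac{2\kappa^4L^2}{n}.$$

By (1), replacing $r(\mathbf x)N$ with $bN$ costs at most the second term of (2). This proves (2).

Given $\mathbf x$, the score has mean $\mathbf v^{\mathsf T}\mathbf x$ and variance $r(\mathbf x)^2$. Its overall mean is therefore $\mathfrak m$, and its variance is $\mathbf v^{\mathsf T}\boldsymbol\Sigma\mathbf v+b^2=\sigma^2+\delta$. Theorem 1 follows. ∎

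### A.3 Proof that (ii) implies (i)

Suppose that $\delta\to0$. The variance claim follows from Theorem 1. Write $g(\mathbf x)=g(\boldsymbol\mu)+g(\mathbf z)$. The first term has mean $\mathfrak m$ and variance $\delta$, so by (1) replacing it with $\mathfrak m$ costs at most $\sqrt\delta$. For the second term, apply Theorem 1 to the centered test vector $\mathbf z$. This gives

$$g(\mathbf x)\simeq\mathfrak m+\mathbf v^{\mathsf T}\mathbf z+\rho N. \tag{6}$$

If also $\mathbf v^{\mathsf T}\mathbf z\simeq\mathcal N(0,\mathbf v^{\mathsf T}\boldsymbol\Sigma\mathbf v)$, then (1) with $W=\mathfrak m+\rho N$ yields $g(\mathbf x)\simeq\mathcal N(\mathfrak m,\sigma^2)$. ∎

## B ON THE NECESSITY OF THE CONDITIONS

### B.1 Proof that (i) implies (ii)

Assume (i). Then $\delta=\operatorname{Var}g(\mathbf x)-\sigma^2\to0$, so (6) holds. With $A=\mathbf v^{\mathsf T}\mathbf z$ and $B\sim\mathcal N(0,\mathbf v^{\mathsf T}\boldsymbol\Sigma\mathbf v)$, we obtain $A+\rho N\simeq B+\rho N$.

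By (3) and (5), $\rho^2=\mathbb E\,r(\mathbf z)^2\le\kappa^4L^2d/n$, which is bounded by a constant $R^2>0$. Adding an independent $\mathcal N(0,R^2-\rho^2)$ variable gives $A+RN\simeq B+RN$.

It remains to remove $RN$. Fix $\varepsilon>0$. Choose an even probability density $k$ whose Fourier transform is smooth and compactly supported, and such that $\int|a|k(a)\,da\le\varepsilon$. To obtain one, square the inverse Fourier transform of a real, even, smooth bump function, then normalize and rescale.

Define $\ell$ by $\hat\ell(u)=\hat k(u)e^{R^2u^2/2}$. This function is real, integrable and independent of $n$. Its convolution with the $\mathcal N(0,R^2)$ density is $k$. For any test function $\varphi$,

$$|\varphi-\varphi*k|\le\varepsilon,\qquad \mathbb E(\varphi*k)(A)=\mathbb E(\varphi*\ell)(A+RN),$$

and the same identity holds for $B$. Since $(\varphi*\ell)/\|\ell\|_{L^1}$ is a test function,

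$$\Delta(A,B)\le2\varepsilon+\|\ell\|_{L^1}\,\Delta(A+RN,B+RN).$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### B.2 Proof of Proposition 1

Fix $u\in\mathbb R$, and set

$$H=\mathbb E\big[e^{iug(\mathbf z)}\,\big|\,\mathbf X\big],\qquad h=e^{-u^2\rho^2/2}\,\mathbb E\,e^{iu\mathbf v^{\mathsf T}\mathbf z}.$$

The functions $\cos(u\,\cdot)$ and $\sin(u\,\cdot)$ are constant multiples of test functions. Theorem 1 applied to $\mathbf z$ therefore gives $\mathbb EH=h+o(1)$.

Let $\mathbf z'$ be a copy of $\mathbf z$ independent of everything else. The vector $\mathbf z-\mathbf z'$ is centered and has covariance $2\boldsymbol\Sigma$. Applying (3) to each copy in turn shows that it satisfies (3) with constant $2\kappa$. The proof of Theorem 1 used only independence and (3), so

$$\mathbb E|H|^2=\mathbb E\,e^{iug(\mathbf z-\mathbf z')}=e^{-u^2\rho^2}\big|\mathbb E\,e^{iu\mathbf v^{\mathsf T}\mathbf z}\big|^2+o(1)=|h|^2+o(1).$$

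It follows that $\mathbb E|H-h|^2\to0$. Since $g(\boldsymbol\mu)$ depends only on $\mathbf X$,

$$\mathbb E\,e^{iu(g(\mathbf x)-\mathfrak m)}=\mathbb E\big[e^{iu(g(\boldsymbol\mu)-\mathfrak m)}H\big]=e^{-u^2\rho^2/2}\,\mathbb E\,e^{iu(g(\boldsymbol\mu)-\mathfrak m+\mathbf v^{\mathsf T}\mathbf z)}+o(1).$$

As $\rho$ is bounded, the left side equals $e^{-u^2\sigma^2/2}+o(1)$ if and only if the last expectation equals $e^{-u^2\mathbf v^{\mathsf T}\boldsymbol\Sigma\mathbf v/2}+o(1)$.

Finally, for a bounded sequence $a_n$, the relation $A_n\simeq\mathcal N(0,a_n^2)$ holds if and only if $\mathbb E\,e^{iuA_n}-e^{-u^2a_n^2/2}\to0$ for every $u$. This is Lévy's continuity theorem, applied along subsequences on which $a_n$ converges. Using it with $a_n^2=\sigma^2$ and with $a_n^2=\mathbf v^{\mathsf T}\boldsymbol\Sigma\mathbf v$ completes the proof. ∎
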